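# SMOOTH APPROXIMATION OF CONVEX AND CONVEX-CONCAVE KERNELS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The minimax equality

$$\text{(M)}\qquad \sup_{y\in Y}\,\inf_{x\in X}K(x,y)=\inf_{x\in X}\,\sup_{y\in Y}K(x,y)$$

can be posed for any function $K$ that is convex in $x$ and concave in $y$. The symmetric dual programs which Dantzig, Eisenberg and Cottle [8] attach to (M) need much more. They are written in terms of the gradient of $K$, and the proof of their duality uses continuous second derivatives and a definite block of the Hessian. Since the programs were proposed as a tool for studying (M) in general, one should know how much these assumptions exclude. We ask whether an arbitrary $K$ can be replaced by a smooth convex-concave function that is (a) uniformly close to it, or (b) equal to it outside a set of small measure.

For convex functions, (a) was settled by Azagra [3]. His method joins local approximations by smoothed maxima, which destroy concavity in $y$. Convolution and the self-dual smoothing of Goebel [11] respect both variables, but in general their error is not uniformly small on unbounded sets. Approximation by structured convex-concave functions is studied in [18].

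Question (b) is harder, and as far as we know it has been open even for convex functions of two variables. Alberti [1] and Imomkulov [13] showed that a convex function agrees with a $C^2$ function outside a small set, but their function need not be convex. Azagra and Hajłasz [5] obtained a convex function with Lipschitz gradient. Azagra, Drake and Hajłasz [4] obtained a convex $C^2$ function when the given function is locally strongly convex, and Goldstein and Hajłasz [12] removed that assumption in one variable. The difficulty is that a singular Hessian leaves no convexity to spare for patching.

We prove three theorems.

1. Every finite convex-concave function on a product of open convex sets is a uniform limit there of real-analytic convex-concave functions (section III).
2. Every finite convex function on $R^N$ that tends to $+\infty$ at infinity, after subtraction of a linear function, equals a convex $C^2$ function outside a set of arbitrarily small measure (section IV). No strict or strong convexity is assumed.
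3. Suppose the Hessian of $K$ in $y$ is nonsingular almost everywhere. Then on any prescribed set of finite measure, $K$ equals a convex-concave $C^2$ function except on a subset of arbitrarily small measure (section V). When there is no variable $y$, this applies to every convex function on an open convex set.

The hypothesis in the third result is an almost-everywhere form of the Hessian condition in the journal version of [8]. We show in section II that it cannot be omitted.

We pass between convex-concave and convex functions by Rockafellar's partial conjugation [16]. The aim in section III, to obtain smoothness and strict convexity together by duality, goes back to Asplund [2]. Section IV uses Caffarelli's centered sections [6], a covering argument like that for Macbeath regions [10], and a stopping rule like that of Lipschitz truncation [20]. Its main new step is to build from these a substitute for the distance function, along which mollifications of different radii can be joined without losing convexity.

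## II. The General Approximation Statement

Let $U\subset R^n$ and $V\subset R^m$ be nonempty open convex sets. A *kernel* is a function $K:U\times V\to R$ that is convex in $x$ and concave in $y$. We allow $m=0$. Every kernel is locally Lipschitz [17, Theorem 35.1].

As in [8], $K_1,K_2$ are the partial gradients and $K_{11},K_{12},K_{21},K_{22}$ are the blocks of the Hessian. By Alexandrov's theorem, $K_{11}$ and $K_{22}$ exist almost everywhere as coefficients of second-order expansions. The symmetric dual programs are

| PRIMAL (P) | DUAL (P\*) |
|---|---|
| Minimize $K-y\cdot K_2$ | Maximize $K-x\cdot K_1$ |
| subject to $K_2\le0,\ x\ge0,\ y\ge0$ | subject to $K_1\ge0,\ x\ge0,\ y\ge0$ |

In the *general strict case* of [8], $K$ is $C^2$ near $R^n_+\times R^m_+$, and on that set it is strictly convex in $x$ and strictly concave in $y$.

We write $|A|$ for the Lebesgue measure of a set, and $f',f''$ for the gradient and Hessian. A function is *coercive* if it tends to $+\infty$ at infinity. Fix a smooth even probability density $\rho$ supported in the unit ball, and let $\rho_r$ be its rescaling to radius $r$. Fix also a smooth convex function $\theta$ on $R$ with $\theta(t)=\max(t,0)$ for $|t|\ge1$ and $\theta'(t)>0$ for $t>-1$. The results we quote are stated in the Appendix as A1–A6.

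The two properties of $K$ under study are these:

(a) For each $\varepsilon>0$ there is a real-analytic kernel $\tilde K$ on $U\times V$ with $|\tilde K-K|\le\varepsilon$ everywhere.

(b) For each $\varepsilon>0$ and each $A\subset U\times V$ of finite measure, there is a $C^2$ kernel $\tilde K$ on $R^n\times R^m$ with $|A\cap\{\tilde K\ne K\}|<\varepsilon$.

**REMARK 1:** In (a), the error cannot be required to tend to zero at infinity. Take $K=|x|-|y|$ on $R^2$, and suppose that $K+h$ is a kernel with $h\to0$ at infinity. On each horizontal half-line starting from the $y$-axis, $h$ is convex, so $h\ge0$. On each vertical half-line starting from the $x$-axis, $h$ is concave, so $h\le0$. Hence $h=0$.

**REMARK 2:** Property (b) fails for the augmented Lagrangian

$$K(x,y)=\tfrac12\left[\max(x+y,0)^2-y^2\right].$$

In fact, every $C^2$ kernel $g$ on $(-1,1)^2$ differs from $K$ on at least half of the square.

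To see this, consider the two segments in the square that run leftward and upward from $(x,-x)$. Each has length $1+x$, and $K$ is affine on each. Call $x$ *good* if $g=K$ at two interior points of each segment.

For good $x$, convexity gives $g\ge K$ at $(x,-x)$, and concavity gives $g\le K$ there. Thus $g=K$ at three points of each segment, and hence on an initial piece of each. It follows that

$$g_1=0,\qquad g_2=x,\qquad g_{11}=g_{22}=0\qquad\text{at }(x,-x).$$

At an accumulation point of good values in $(-1,1)$, we could differentiate the first two identities along the diagonal. This would give $g_{12}=0$ and $g_{12}=1$. So there are only countably many good values, and $|\{g\ne K\}|\ge\int_{-1}^1(1+x)\,dx=2$.

In this example one of $K_{11},K_{22}$ is nonzero at almost every point, but it is not always the same one.

## III. Uniform Approximation

We first smooth a convex function and its conjugate at the same time.

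**LEMMA 1:** Let $f$ be a closed proper convex function such that $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have nonempty interiors. Put $\Omega=\operatorname{int}\operatorname{dom}f$. For each $\varepsilon>0$ there is a closed convex $g$, with $f-2\varepsilon\le g\le f+2\varepsilon$, which is real analytic with positive definite Hessian on $\Omega$ and has no subgradients outside $\Omega$.

**Proof:** If $h$ is closed and convex and $\operatorname{dom}h^*$ has interior, then $h$ has a minorant $\sigma(z)=a\cdot z+b\sqrt{1+|z|^2}-c$ with $b>0$. Put

$$h^+=\varepsilon\log\left(e^{h/\varepsilon}+e^{\sigma/\varepsilon}\right).$$

Then $h\le h^+\le h+\varepsilon$. Also $h^+$ is closed and strictly convex on its domain, because it is a convex, strictly increasing function of $(h,\sigma)$.

Let $f_1=((f^*)^+)^*$ and $f_2=f_1^+$, so that $f-\varepsilon\le f_2\le f+\varepsilon$. By A1, $f_1$ is $C^1$ on $\Omega$ and $|f_1'|\to\infty$ at boundary points. We have

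$$f_2'=\lambda f_1'+(1-\lambda)\sigma',$$

where $\lambda$ is continuous and $\frac12\le\lambda<1$. Hence $f_2$ has the same two properties. Moreover, for $z,w\in\Omega$,

$$f_2(w)-f_2(z)-f_2'(z)\cdot(w-z)\ge(1-\lambda(z))\left[\sigma(w)-\sigma(z)-\sigma'(z)\cdot(w-z)\right].$$

So $f_2$ is locally strongly convex.

Take a locally finite smooth partition of unity $(\chi_i)$ on $\Omega$ with compact supports. Put $\varphi_i=\rho_{r_i}*f_2$, $e_i=\varphi_i-f_2$ and $g=\sum\chi_i\varphi_i$. Since $\sum\chi_i=1$,

$$g''=\sum\chi_i\varphi_i''+\sum\left(\chi_i'\otimes e_i'+e_i'\otimes\chi_i'+e_i\chi_i''\right).$$

On the support of $\chi_i$, the matrix $\varphi_i''$ has a positive lower bound independent of small $r_i$, while $e_i$ and $e_i'$ tend uniformly to zero with $r_i$. So we can choose the $r_i$ to make $g''$ positive definite and $|g-f_2|+|g'-f_2'|<\varepsilon$ on $\Omega$. By A2 we may take $g$ real analytic with the same properties.

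Extend $g$ by closure. The bounds on $g-f$ persist, because boundary values of closed convex functions are limits along segments. The gradient still blows up at the boundary, so A1 gives the last assertion. Q.E.D.

**THEOREM 1:** Every kernel has property (a). If neither $U$ nor $V$ contains a line, then $\tilde K_{11}$ and $-\tilde K_{22}$ may be taken positive definite everywhere.

**Proof:** By a translation and the addition of an affine function, assume that $(0,0)$ is a saddle point and $K(0,0)=0$. Put

$$\Psi(x,p)=\sup_{y\in V}\,[K(x,y)+p\cdot y]\qquad(x\in U),$$

and $\Psi=+\infty$ for $x\notin U$. This function is convex and nonnegative, and it vanishes at the origin. Let $f$ be its closure. Then

$$K(x,y)=\inf_p\,[f(x,p)-p\cdot y]\qquad\text{on }U\times V.\tag{1}$$

Indeed, (1) holds with $\Psi$ in place of $f$. If $\ell$ is an affine minorant of $K(\cdot,y)$, then $\ell(x)+p\cdot y$ minorizes $\Psi$, and hence $f$. So closure does not change the infimum.

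Let $E$ be the span of $\operatorname{dom}f$, and let $L=(\operatorname{dom}f^*)^\perp$. Then $f$ is invariant under translations in $L$, $f^*$ is invariant under translations in $E^\perp$, and $L\subset E$. By (1) and the openness of $U$ and $V$,

$$(0,e)\in L\ \Rightarrow\ e=0,\qquad\qquad (e,0)\in E^\perp\ \Rightarrow\ e=0.\tag{2}$$

The restrictions of $f$ and $f^*$ to $E_0=E\cap L^\perp$ are conjugate, and their domains have interior in $E_0$. Apply Lemma 1 there, with $\varepsilon/2$, to obtain $g_0$ and $\Omega$. Set $g(a+b)=g_0(a)$ for $a\in E_0$, $b\in L$, and $g=+\infty$ off $E$. Define

$$\tilde K(x,y)=\inf_p\,[g(x,p)-p\cdot y].$$

By (1), this is a kernel within $\varepsilon$ of $K$ on $U\times V$.

The graph of $\partial g$ is the analytic manifold of dimension $n+m$ given by

$$(x,p)=a+b,\qquad(q,y)=g_0'(a)+c\qquad(a\in\Omega,\ b\in L,\ c\in E^\perp).$$

At each of its points, $\tilde K(x,y)=g_0(a)-p\cdot y$. Every $(x,y)\in U\times V$ arises from such a point. To see this, note that the infimum is attained at some $p$, since $g(x,\cdot)^*$ is finite near $y$. For $q$ we may then take any subgradient of $\tilde K(\cdot,y)$ at $x$.

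A tangent vector to the graph satisfies

$$dx\cdot dq+dp\cdot dy=da\cdot g_0''(a)\,da.\tag{3}$$

If $dx=dy=0$, then $da=0$ by (3), and $db=dc=0$ by (2). Hence $(x,y)$ are local analytic coordinates on the graph. It follows that $\tilde K$ is analytic, with $\tilde K_1=q$ and $\tilde K_2=-p$.

Now suppose that $U$ and $V$ contain no lines. The $x$-projection of $\operatorname{dom}f$ lies between $U$ and its closure. So every vector of $L$ has first component zero, and $L=0$ by (2).

If $(e',e)\in E^\perp$, then $y\mapsto\inf_p[\Psi(0,p)-p\cdot y]$ is invariant under translation along $e$. Its domain lies between $V$ and its closure, so $e=0$, and $E^\perp=0$ by (2).

Thus (3) is positive on nonzero tangent vectors. Its left side equals $dx\cdot\tilde K_{11}dx-dy\cdot\tilde K_{22}dy$, which proves the last assertion. Q.E.D.

## IV. Approximation in Measure: Convex Functions

In this section $C$ denotes constants depending only on $N$, $\rho$ and $\theta$.

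Let $f:R^N\to R$ be convex and coercive. A *section with center $x$ and height $t>0$* is a bounded set $S=\{u>0\}$ with centroid $x$, where $u=\ell-f$, $\ell$ is affine, and $u(x)=t$. With it we associate the symmetric convex set $B=(S-x)\cap(x-S)$.

**LEMMA 2:**

(i) A section exists for every center and height. It satisfies $S-x\subset NB$ and $u\le(N+1)t$.

(ii) The sections with center in a given compact set and height at most 1 lie in a fixed ball.

(iii) Let $(S_\alpha)$ be sections of bounded heights, and let $0<\lambda\le\frac12$. If a measurable set $Z$ contains every $x_\alpha+\lambda B_\alpha$, then

$$\left|\bigcup S_\alpha\right|\le C\lambda^{-N}|Z|.$$

**Proof:** (i) Consider

$$I(p)=\int\max\{t+f(x)+p\cdot h-f(x+h),\,0\}\,dh.$$

This function is lower semicontinuous and coercive, and it is finite at $p=0$. So it has a minimizer.

At the minimizer, the set where the integrand is positive is bounded. Otherwise, by concavity, the integrand would exceed $t/2$ on a half-cylinder. The set stays uniformly bounded for nearby $p$, since a coercive convex function grows at least linearly. Differentiating $I$ now shows that its centroid is $h=0$.

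By A3, $x-S\subset N(S-x)$, which gives $S-x\subset NB$. For $z\in S$ we can therefore write $x=(z+Nz')/(N+1)$ with $z'\in S$. Concavity gives $u(z)\le(N+1)t$.

(ii) For $h\in B$ we have $f(x+h)+f(x-h)<2f(x)+2t$. By coercivity this bounds $h$.

(iii) Suppose that $t_\beta\le2t_\alpha$, and that $z$ lies in both $x_\alpha+\frac12B_\alpha$ and $x_\beta+\frac12B_\beta$. For $h\in\frac12B_\beta$ the points $z\pm h$ lie in $S_\beta$. Since $u_\alpha-u_\beta$ is affine,

$$2u_\alpha(z)-u_\alpha(z+h)-u_\alpha(z-h)\le2u_\beta(z)\le4(N+1)t_\alpha.$$

We also have $u_\alpha(z)\ge t_\alpha/2$ and $u_\alpha\le(N+1)t_\alpha$. Hence $u_\alpha(z\pm h)\ge-5(N+1)t_\alpha$. By concavity, both points $z\pm h/(12(N+1))$ lie in $S_\alpha$. Therefore $B_\beta\subset CB_\alpha$, and $S_\beta\subset x_\alpha+CB_\alpha$.

Now make Vitali's selection. Treat the dyadic ranges of the heights in decreasing order. In each range, choose a maximal family of sets $x_\alpha+\frac12B_\alpha$ disjoint from one another and from those already chosen. Every $x_\beta+\frac12B_\beta$ then meets a chosen set with $t_\beta\le2t_\alpha$. Summing over the chosen indices,

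$$\left|\bigcup S_\beta\right|\le C\sum|B_\alpha|\le C\lambda^{-N}|Z|.\qquad\text{Q.E.D.}$$

The next lemma is the main step. It changes $f$ on a small set and brings its Hessian uniformly close to a continuous one.

**LEMMA 3:** Let $f$ be convex and coercive, with locally Lipschitz gradient. Let $Q$ be compact and $\eta>0$. For every sufficiently small $R>0$ there is a convex $g$, with locally Lipschitz gradient, such that

$$f\le g\le f+\eta,\qquad|\{g\ne f\}|<\eta,\qquad\|g''-(\rho_R*f)''\|\le\eta\ \text{ a.e. on }Q.$$

**Proof:** Let $D$ be a ball given by Lemma 2(ii) for $Q$. After multiplying $f$ by a constant at most 1 and adjusting $\eta$, we may assume that $0\le f''\le I$ almost everywhere within distance 2 of $D$. All sections with center in $Q$ and sufficiently small height still lie in $D$.

Fix $0<\tau<1/100$ and write $H_r=(\rho_r*f)''$. We shall obtain the Hessian estimate with $C\tau$ in place of $\eta$, while the other two errors tend to zero with $R$. This suffices.

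*Step 1: The exceptional set.* For $x\in Q$ put

$$r(x)=\sup\{r\in(0,R]:\ \|H_r(x)-H_R(x)\|\ge\tau\},$$

with $r(x)=0$ if there is no such $r$. Let $c=4(N+1)$. For each $x$ with $r(x)>0$, choose a section $S_x=\{u_x>0\}$ with center $x$ and height

$$t_x=(3c\,r(x)/\tau)^2.$$

Take $R$ so small that all these sections lie in $D$ and have height at most 1. Let $\Omega=\bigcup S_x$. We claim that

$$|\Omega|\to0\quad\text{as }R\to0.\tag{4}$$

Drop the subscript $x$. For $z\in S$, move a distance $\sqrt t$ in the direction of $u'(z)$. Since $u''\ge-I$, $u(z)>0$ and $u\le(N+1)t$, we obtain

$$|u'|\le(N+2)\sqrt t\qquad\text{on }S.\tag{5}$$

Let $h\in B$ and $|w|\le s\le R$. By (5), the concave function $\lambda\mapsto u(x+\lambda h+w)$ is bounded in absolute value by $C(t+s^2)$ on $[-1,1]$. Consequently

$$|u(x+\lambda h+w)-u(x+w)|\le C\lambda(t+s^2)\qquad(0\le\lambda\le1).$$

Now $H_s=-\rho_s''*u$ and $\int\|\rho_s''\|\le Cs^{-2}$. Therefore

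$$\|H_s(x+\lambda h)-H_s(x)\|\le C\lambda\tau^{-2}\qquad(r(x)\le s\le R).$$

Choose $\lambda\in(0,\frac12]$, independent of $x$ and $R$, so that the right side is less than $\tau/4$. By continuity, $\|H_{r(x)}(x)-H_R(x)\|\ge\tau$. So $x+\lambda B$ lies in

$$Z=\{z\in D:\ \|H_r(z)-H_R(z)\|>\tau/2\ \text{ for some }r\in(0,R]\}.$$

Since $H_r\to f''$ almost everywhere, $|Z|\to0$ with $R$. Lemma 2(iii) now gives (4).

*Step 2: A substitute for the distance function.* If $\Omega$ is empty, take $g=f$. Otherwise define

$$d=\sup_x\frac{\max(u_x,0)}{c\sqrt{t_x}}.$$

By (5), $d$ is 1-Lipschitz. Moreover,

$$\{d>0\}=\Omega,\qquad d\le\min(\tfrac14,\,CR/\tau),\qquad d(x)\ge3r(x)/\tau\ \text{ on }Q.\tag{6}$$

Its essential property is that

$$\Phi_r=f+2r\max(d,r/4)-r^2\quad\text{is convex for every }r>0.\tag{7}$$

Indeed, $u_x/(c\sqrt{t_x})\le\sqrt{t_x}/4$ by Lemma 2(i). So only those $x$ with $\sqrt{t_x}>r$ affect $\max(d,r/4)$. For such $x$ the number $a_x=2r/(c\sqrt{t_x})$ is less than 1. Hence

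$$f+a_xu_x=(1-a_x)f+a_x\ell_x$$

is convex. The function $\Phi_r+r^2$ is the supremum of these functions and of $f+r^2/2$. This proves (7).

*Step 3: Joining the mollifications.* For each integer $j$ put $r_j=2^j$, $s_j=\min(\tau r_j,R)$, and

$$G_j=(1-\tau)\,\rho_{s_j}*f+\tau\,\rho_{r_j/100}*\Phi_{r_j}.$$

By (7), $G_j$ is smooth and convex. The open sets

$$W_j=\{0.45\,r_j<d<1.1\,r_j\}$$

cover $\Omega$, and only consecutive ones meet. For $i\in\{j-1,j\}$, we have $d>r_i/4$ within distance $r_i/100$ of $W_j$. Jensen's inequality, the bound $f''\le I$, and the Lipschitz bound on $d$ therefore give, on $W_j$,

$$0\le G_i-f-\tau(2r_id-r_i^2)\le\frac{s_i^2}{2}+\tau r_i^2\left(\frac1{20000}+\frac1{50}\right)\le0.03\,\tau r_i^2,\tag{8}$$

$$|G_i'-f'|\le4\tau r_i,\qquad\|G_i''-H_{s_i}\|\le C\tau.\tag{9}$$

Put $w_j=\tau r_j^2/10$ and define

$$g=G_{j-1}+w_j\,\theta\!\left(\frac{G_j-G_{j-1}}{w_j}\right)\qquad\text{on }W_j.$$

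By (8), $G_j-G_{j-1}$ differs from $\tau r_j(d-\frac34r_j)$ by at most $0.03\,\tau r_j^2$. Hence the formula gives $G_j$ where $d>0.9\,r_j$, and $G_{j-1}$ where $d<0.55\,r_j$. On $W_j\cap W_{j+1}$ both definitions give $G_j$. Thus $g$ is well defined and smooth on $\Omega$.

On $W_j$,

$$g''=(1-\theta')G_{j-1}''+\theta'G_j''+\frac{\theta''}{w_j}\,(G_j'-G_{j-1}')\otimes(G_j'-G_{j-1}').$$

This matrix is positive semidefinite, and by (9),

$$\|g''-(1-\theta')H_{s_{j-1}}-\theta'H_{s_j}\|\le C\tau.\tag{10}$$

From (8), (9) and $g\ge G_{j-1}$ we also get

$$0\le g-f\le C\tau d^2,\qquad|g'-f'|\le C\tau d.\tag{11}$$

*Step 4: Verification.* Set $g=f$ outside $\Omega$. Since $d$ is at most the distance to the complement of $\Omega$, (11) shows that $g-f$ is $C^1$, with zero gradient outside $\Omega$. Its second derivatives are essentially bounded in $\Omega$, so its gradient is Lipschitz. It follows that $g''=f''$ almost everywhere outside $\Omega$. Hence $g''\ge0$ almost everywhere, and $g$ is convex.

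The first two assertions of the lemma follow from (4), (6) and (11).

If $x\in Q\cap W_j$, then $\tau r_{j-1}>\tau d(x)/2.2\ge r(x)$ by (6). So both $H_{s_{j-1}}(x)$ and $H_{s_j}(x)$ are within $\tau$ of $H_R(x)$. By (10), $\|g''(x)-H_R(x)\|\le C\tau$.

If $x\in Q\setminus\Omega$, then $r(x)=0$. For almost every such $x$, the matrix $g''(x)=\lim_{r\to0}H_r(x)$ is within $\tau$ of $H_R(x)$. Q.E.D.

**THEOREM 2 (Lusin Theorem for Convex Functions):** Let $f:R^N\to R$ be convex, and suppose that $f-\ell$ is coercive for some linear $\ell$. For every $\varepsilon>0$ there is a convex $g\in C^2(R^N)$ with

$$|\{g\ne f\}|<\varepsilon.$$

If $f'$ is locally Lipschitz, we may also require $f\le g\le f+\varepsilon$.

**Proof:** We may assume $\ell=0$. By A4 we may also assume that $f'$ is locally Lipschitz. The function supplied by A4 is again coercive, because an unbounded open convex sublevel set would have infinite measure.

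Let $Q_k$ be the closed ball of radius $k$, let $\eta_k=2^{-k}\varepsilon$, and put $g_0=f$. Obtain $g_k$ from $g_{k-1}$ by Lemma 3, using $Q_k$, $\eta_k$ and a radius $R_k<1$. The matrix function $A_k=\rho_{R_k}*g_{k-1}''$ is continuous, and

$$\|g_k''-A_k\|\le\eta_k\qquad\text{a.e. on }Q_k.$$

Convolve this inequality with $\rho_{R_{k+1}}$. Since $A_k$ is uniformly continuous on $Q_k$, we may choose $R_{k+1}$ so small that

$$\|A_{k+1}-A_k\|\le2\eta_k\qquad\text{on }Q_{k-1}.$$

Thus $A_k$ converges locally uniformly to a continuous $A$, and $g_k''\to A$ locally in $L^\infty$.

The functions $g_k$ increase uniformly to a convex $g\le f+\varepsilon$, and $|\{g\ne f\}|<\varepsilon$. The distributional Hessian of $g$ is $A$, so $g\in C^2$. Q.E.D.

**NOTE:** As in [5], the growth hypothesis cannot be omitted. A convex function on $R^2$ that equals $|x_1|$ outside a set of finite measure equals it on almost every vertical line, and hence everywhere.

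## V. Approximation in Measure: Kernels

**THEOREM 3 (Lusin Theorem for Kernels):** If $K_{22}$ is nonsingular almost everywhere, then $K$ has property (b), with $\tilde K_{22}$ negative definite everywhere. If in addition $K$ is strictly convex in $x$, then $\tilde K$ may be taken strictly convex in $x$.

When $m=0$ the hypothesis on $K_{22}$ is empty. The corresponding statement for $K_{11}$ follows by exchanging the variables and changing the sign.

**Proof:** We may assume that $A$ is compact. Choose compact convex sets $X\subset U$ and $Y\subset V$ with $A$ in the interior of $X\times Y$. Let $\kappa$ be a Lipschitz constant of $K$ on this product.

*Step 1: Conjugation.* On $X\times\{|p|\le\kappa+1\}$ put

$$\Psi(x,p)=\max_{y\in Y}\,[K(x,y)+p\cdot y].$$

Extend $\Psi$ to a Lipschitz coercive convex function on $R^{n+m}$, by infimal convolution with a large multiple of the norm.

Let $T(x,y)=(x,-K_2(x,y))$, and let $\mu$ be the image under $T$ of Lebesgue measure on $A$. By the hypothesis, A5 and Fubini's theorem, $\mu$ is absolutely continuous.

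For almost every $(x,y)\in A$, the function $K(x,\cdot)$ has a second-order expansion at $y$. With $(x,p)=T(x,y)$, this gives

$$\Psi(x,p)=K(x,y)+p\cdot y,\qquad\Psi(x,p+h)\ge\Psi(x,p)+y\cdot h+\gamma|h|^2\tag{12}$$

for small $h$ and some $\gamma=\gamma(x,y)>0$. For the inequality, test the maximum at $y$ plus a small multiple of $h$.

*Step 2: A convex $C^2$ majorant.* Following [15], put

$$\varphi(v)=\sup_h\left[\Psi(v+h)-\tfrac M2|h|^2\right],\qquad\Psi_M(z)=\inf_v\left[\varphi(v)+\tfrac M2|z-v|^2\right].$$

The function $\varphi$ is finite and convex, so $\Psi_M$ is convex with Lipschitz gradient. Also $\Psi_M\ge\Psi$. Equality holds wherever a paraboloid with Hessian $MI$ touches $\Psi$ from above, as one sees by taking $v$ at its vertex. By Alexandrov's theorem and the Lipschitz bound, such points exhaust almost all of $R^{n+m}$ as $M\to\infty$.

Take $M$ large and apply Theorem 2 to $\Psi_M$. Then add $\max(|z|^2-b^2,0)^3$, where the ball of radius $b$ contains the support of $\mu$. We obtain a convex $C^2$ function $F\ge\Psi$, of superlinear growth, with $\mu(\{F\ne\Psi\})<\varepsilon/2$.

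For $\mu$-almost every $(x,p)$ with $F=\Psi$, the point $p$ is a density point of the corresponding slice of $\{F=\Psi\}$. There (12) implies that $F_p=y$ and that $F_{pp}$ is positive definite.

Using A6 and Lusin's theorem, choose a compact $A_0\subset A$ with $|A\setminus A_0|<\varepsilon$ on which $T$ is continuous, such that for $(x,y)\in A_0$ and $z=(x,p)=T(x,y)$:

(i) $F(z)=\Psi(z)=K(x,y)+p\cdot y$ and $F_p(z)=y$;

(ii) $F_{pp}(z)$ is positive definite;

(iii) $z$ lies in the relative interior of its *face* $\{w:F'(w)=F'(z)\}$.

Put $\Gamma=T(A_0)$, a compact set.

*Step 3: Definiteness everywhere.* Suppose first that $w$ lies in the face of some $z\in\Gamma$. By (iii), $z=\lambda w+(1-\lambda)\bar w$ for some $\bar w$ in that face and $0<\lambda\le1$. Let $F_0$ be $F$ minus its tangent function at $z$. Then $F_0(z+\lambda h)\le\lambda F_0(w+h)$, so $F''(w)\ge\lambda F''(z)$. Hence $F_{pp}(w)$ is positive definite.

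For any other $w$, the tangent function at $w$ is strictly below $F$ on $\Gamma$. Add to it a small positive multiple of $\sqrt{1+|z|^2}$. The resulting function has positive definite Hessian, exceeds $F$ at $w$, and is still below $F$ on $\Gamma$. Choose countably many such functions $\psi_k$ so that the sets $\{\psi_k>F\}$ cover all these points $w$. Put

$$\hat F=F+\sum_k\varepsilon_k\,\theta(\psi_k-F-1).$$

Each term of the series has compact support. Take $\varepsilon_k>0$ so small that the series converges in $C^2$ and $\sum\varepsilon_k\le\frac12$. Then

$$\hat F''\ge\tfrac12F''+\sum_k\varepsilon_k\,\theta'(\psi_k-F-1)\,\psi_k''.$$

Thus $\hat F$ is convex and superlinear, and $\hat F_{pp}$ is positive definite everywhere. On $\Gamma$, it has the same values and gradients as $F$.

*Step 4: Conjugating back.* Define

$$\tilde K(x,y)=\min_p\,[\hat F(x,p)-p\cdot y].$$

This is a kernel on $R^n\times R^m$. The minimizer $p(x,y)$ is the unique solution of $\hat F_p(x,p)=y$, and it is $C^1$ by the implicit function theorem. Hence $\tilde K_1=\hat F_x(x,p(x,y))$ and $\tilde K_2=-p(x,y)$ are $C^1$, with $\tilde K_{22}=-\hat F_{pp}^{-1}$. By (i), $\tilde K=K$ on $A_0$.

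Finally, suppose that $K$ is strictly convex in $x$, and let $z=T(x,y)\in\Gamma$. Since $F\ge\Psi$ with equality at $z$, the tangent function of $F$ at $z$ also supports $\Psi$. It agrees with $\Psi$ on the face of $z$. For $(x',p')$ in that face and near $z$, we therefore have

$$K(x',y)=\Psi(x',p')-p'\cdot y=K(x,y)+F_x(z)\cdot(x'-x).$$

Strict convexity forces $x'=x$, and (ii) then forces $p'=p$. So the face is $\{z\}$.

It follows that $\hat F''$ is positive definite off $\Gamma$. Any segment on which $\hat F$ is affine lies in $\Gamma$, where $\hat F=F$, and so is a single point. Thus $\hat F$ is strictly convex, and so is $\tilde K(\cdot,y)$. Q.E.D.

Three corollaries follow. The first two concern the programs of [8].

**COROLLARY 1:** Let $K$ be any kernel with $U\supset R^n_+$ and $V\supset R^m_+$. For every $\varepsilon>0$ there is an analytic kernel in the general strict case, with both diagonal Hessian blocks definite, that is within $\varepsilon$ of $K$ on $R^n_+\times R^m_+$. Replacing $K$ by it changes each side of (M) by at most $\varepsilon$, simultaneously for all $X\subset R^n_+$ and $Y\subset R^m_+$.

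**Proof:** By convexity, $U\times V$ contains $(-\delta,\infty)^{n+m}$ for some $\delta>0$. Apply Theorem 1 there.

**COROLLARY 2:** Suppose that $K$ is strictly convex in $x$ and $K_{22}$ is nonsingular almost everywhere. Let $A\subset U\times V$ have finite measure, and let $\varepsilon>0$. Then there is a kernel in the general strict case whose programs (P), (P\*) have the same objective and constraint values as those of $K$ at all points of $A$ outside a set of measure less than $\varepsilon$.

**Proof:** Apply Theorem 3. Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree.

**COROLLARY 3:** For every compact convex $W\subset R^N$ with nonempty interior and every $\varepsilon>0$, there is a convex body with $C^2$ boundary whose boundary contains all of $\partial W$ except a set of surface measure less than $\varepsilon$.

**Proof:** Put the origin in the interior of $W$, and apply Theorem 2 to the gauge $f$ of $W$. If $|\{g\ne f\}|$ is small enough, then $\min g<1$. Polar coordinates then give some $s\in[1,2]$ for which $\{z\in\partial W:g(sz)\ne s\}$ has surface measure less than $\varepsilon$. Take the body $\{z:g(sz)\le s\}$.

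**NOTE:** The exceptional set in Corollary 2 may contain the optimal solutions. We have not decided whether (b) holds for every strictly convex-concave kernel when each of $K_{11},K_{22}$ is singular on a set of positive measure.

## APPENDIX

### Results Quoted in the Proofs

**A1** [17, Theorems 26.1 and 26.3]. Call a closed proper convex function *essentially smooth* if the interior of its domain is nonempty, it is differentiable there, and its gradient tends to infinity in norm at boundary points. Such a function has no subgradients outside that interior. The conjugate of a closed proper convex function that is strictly convex on its domain is essentially smooth.

**A2** [19]. A $C^2$ function on an open set can be approximated by a real-analytic function, together with its derivatives of order at most two, within any prescribed positive continuous error.

**A3** (Minkowski). If a convex body $S\subset R^N$ has its centroid at the origin, then $-S\subset NS$.

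**A4** [5]. Let $f:R^N\to R$ be convex and coercive. For every $\varepsilon>0$ there is a convex function with locally Lipschitz gradient that equals $f$ outside a set of measure less than $\varepsilon$.

**A5** [9]. A finite convex function on an open convex set has a second-order expansion almost everywhere. If its Hessian is nonsingular almost everywhere, then inverse images of null sets under its gradient are null. The second statement follows from the area formula, applied on countably many sets on which the gradient is Lipschitz.

**A6** [14]; see also [7]. If $F:R^N\to R$ is convex and differentiable, then almost every $z$ lies in the relative interior of the convex set $\{w:F'(w)=F'(z)\}$. A single point is its own relative interior.
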